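\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\bj}{\mathbf{j}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{Minimax Function to Function Regression in One Pass,\\
with Coarse Training Curves and Fine Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the nonlinear function to function regression model of Oliva,
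Neiswanger, P\'oczos, Xing and Schneider. There are $N$ training pairs, each
function is seen at about $n$ noisy points, and inputs and outputs have
effective Sobolev smoothness $a$ and $b$. We replace their risk bound by the
minimax rate
\[
n^{-1}+N^{-1}+(Nn)^{-\frac{2b}{2b+1}}+(Nn^2)^{-\frac{4a}{4a+1}},
\]
which is exact up to constants for all $a,b>0$ and all $N,n$ when the input noise
has four moments. With only two moments the same rate holds if $a\ge1/4$, and at
most a logarithmic factor is lost otherwise. More generally, we let the query be
seen at $n_0\ge n$ points. The term $1/n$ then becomes $1/n_0$, and the training
resolution enters only through $Nn$ and $Nn^2$ as soon as $n\ge\log^2N$. We
prove that this more general bound is also exact, for $a\ge(\sqrt3-1)/4$. The
estimator reads the data once, and its prediction cost is bounded independently
of $N$.
\end{abstract}

\section{Introduction}
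In function to function regression (FFR) one learns a map $f$ that sends an input
function $p$ to an output function $q=f(p)$. The functions are never seen in full.
The data consist of noisy point evaluations $P_i,Q_i$ of $N$ pairs $(p_i,q_i)$,
and the task is to predict $q_0=f(p_0)$ from noisy evaluations $P_0$ of a new
input.

Oliva et al.\ \cite{oliva15} proposed the Triple-Basis Estimator (3BE) for this
task. It expands inputs and outputs in orthonormal bases and links the two
expansions by least squares on random Fourier features. If every function is
evaluated at about $n$ points, their main theorem states that, with probability
at least $1-\delta$,
\begin{equation}\label{eq:old}
\E\norm{q_0-\hat q_0}_2^2=
O\bigg(\Big(n^{-\frac{a}{2a+1}}+\frac{n\log n\log N}{N}\Big)^{\frac{2b}{2b+1}}\bigg).
\end{equation}
This bound needs $N\gg n\log n$ to give consistency. It also stops improving with
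$N$ at a level set by the difficulty of reconstructing a single input curve. We
show that neither restriction belongs to the problem.

Our estimator keeps the three-basis structure, but changes the third basis and the
fitting step. After a Gaussian factor is divided out, each output coefficient is
a linear function of weighted monomials in the input coefficients. The monomials
have unbiased estimates, and the Gaussian factor can be estimated from the squared
observations. We build two independent estimates of the monomials from each curve
and use them in one pass of averaged stochastic gradient descent. The errors in
the training inputs then average out across instances.

\paragraph{Our Contribution}
\begin{enumerate}[leftmargin=*]
\item In the setting of \eqref{eq:old} we find the minimax risk up to constants.
For $N\ge n$ it is at most a constant times the \emph{square} of the rate in
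\eqref{eq:old}. For $a=b=1$, say, \eqref{eq:old} is never below $n^{-2/9}$,
while the minimax rate is $1/n+1/N$.
\item We separate the resolution $n_0$ of the query from the resolution $n$ of the
training data, again with matching lower bounds. For example, if $a>1/2$,
$b\ge1$ and $n\ge\log^2N$, the minimax rate is
\[
\frac1{n_0}+\frac1N+\frac1{n\sqrt N}.
\]
For finely observed queries, order $\sqrt N$ points per training curve are
therefore necessary and sufficient for risk $1/N$.
\item The upper bound holds for every input distribution. For $a,b\ge1/4$ and
$n_0\asymp n$, prediction stays within the $O(n^2\log n)$ cost stated for the 3BE.
\end{enumerate}

\section{Related Work}
The closest work is \cite{oliva15}, whose model we adopt. Its proof applies the
scalar-response bound of \cite{oliva14} to each output coefficient. Other kernel
methods for nonlinear FFR appear in \cite{kadri,sang}. For sparsely sampled
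curves, Sang and Li \cite{sang} first recover each trajectory and then regress.

Sharper rates are known when the inputs are observed exactly. Lanthaler and Nelsen
\cite{lanthaler} prove an $N^{-1/2}$ bound on the squared error of vector-valued
random features. Hoang, Wang and Zech \cite{hoang} find the minimax exponent for
holomorphic operators under a product design. Adcock, Maier and Parhi
\cite{adcock} show that Lipschitz operators admit no algebraic rate. These results
do not cover noisy evaluations of the inputs.

For \emph{linear} FFR with discretely observed curves, Yan and Yao \cite{yan}
obtain minimax rates by pooling unbiased operator estimates. Their responses
contain an additional error process, and their loss is evaluated at fully observed
queries. Our term $(Nn)^{-2b/(2b+1)}$ has a direct counterpart in their work. So
does the exponent $(4a+1)/(6a+3)$ below, which corresponds there to a power of
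$Nn$ rather than $Nn^2$. We know of no earlier minimax result for the nonlinear
model of \cite{oliva15}.

Several of our tools are borrowed. Taylor features for the Gaussian kernel are
studied in \cite{cotter}. Building unbiased kernel features and gradients from
independent noisy copies of an input is due to Cesa-Bianchi, Shalev-Shwartz and
Shamir \cite{css}. Our analysis of the iteration combines the potential argument
of \cite{clw} with the covariance recursions used for averaged least squares
\cite{bm,db}. The additional difficulty here is that the feature noise is small in
operator norm but can have a large trace. The lower bounds use the methods of
Le Cam and Assouad \cite{tsybakov}, and random-sign mixtures of the kind used for
quadratic functionals \cite{br}.

\section{Model}
Let $p_0,\dots,p_N$ be independent draws from an unknown distribution $\Phi$ on a
class $\calI$ of functions on $[0,1]^l$. Let $q_i=f(p_i)$, a function on
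$[0,1]^{l'}$. We observe
\[
P_i=\{(u_{ij},\,y_{ij}=p_i(u_{ij})+\epsilon_{ij})\}_{j\le n_i}\quad(0\le i\le N),
\qquad
Q_i=\{(v_{ij},\,q_i(v_{ij})+\xi_{ij})\}_{j\le m_i}\quad(1\le i\le N).
\]
The sample points are uniform. The $\epsilon_{ij}$ share one unknown law and the
$\xi_{ij}$ another. Both laws are centered, with variance at most $\varsigma$. The
inputs, sample points and errors are all independent.

\subsection{Basis Functions and Projections}
Let $\{\varphi_\alpha\}$ be the tensor products of an orthonormal basis of
$L_2([0,1])$ indexed by $\mathbb Z$. Smoothness is measured by the weights
$\kappa_\alpha^2=\sum_i(\nu_i|\alpha_i|)^{2\gamma_i}$, with separate positive
parameters $(\nu,\gamma)$ for inputs and outputs. We write $a$ for the value of
$(\sum_i\gamma_i^{-1})^{-1}$ on the input side and $b$ for its value on the output
side. In the notation of \cite{oliva15}, $1/a=\gamma_{\calI}^{-1}$ and
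$1/b=\gamma_{\mathcal O}^{-1}$.

List the input basis as $\phi_2,\phi_3,\dots$ and the output basis as
$\psi_1,\psi_2,\dots$, each in order of nondecreasing weight. For $t\ge1$ the number
of input weights at most $t$ is of order $t^{1/a}$. Hence $1+\kappa^2\asymp j^{2a}$
for $\phi_j$, and likewise $1+\kappa^2\asymp r^{2b}$ for $\psi_r$.

Put $p[j]=\ip p{\phi_j}$. The \emph{empirical coefficient} on a set of
observations $(u,y)$ is the average of $y\phi_j(u)$ over that set. It is unbiased
for $p[j]$. Empirical output coefficients are defined in the same way.

\subsection{Function to Function Mapping}
As in \cite{oliva15}, each coefficient $f_r(p)=\ip{f(p)}{\psi_r}$ has the form
\begin{equation}\label{eq:map}
f_r(p)=\sum_{i=1}^\infty\theta_{ri}K(g_{ri},p),\qquad
K(g,p)=e^{-\norm{g-p}_2^2/(2\sigma^2)},\qquad
g_{ri}\in\calI,\qquad \sum_i|\theta_{ri}|\le B_r.
\end{equation}
Dividing all inputs and input observations by $\sigma$, we may take $\sigma=1$.

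\section{Debiased Triple-Basis Estimator}
\paragraph{Features.}
A \emph{word} is a tuple $\bj=(j_1,\dots,j_k)$ of integers $j_i\ge2$. It has length
$|\bj|=k\ge0$ and weight $\pi(\bj)=j_1\cdots j_k$. Our third basis consists of the
monomials
\[
X_\bj(p)=\frac1{\sqrt{k!}}\prod_{i=1}^kj_i^{-a}\,p[j_i],\qquad X_\emptyset=1.
\]
Suppose we have $\bar n$ observations of $p$. For each length $k\le\bar n$, form $k$
disjoint groups of $\lfloor\bar n/k\rfloor$ observations. Replace $p[j_i]$ in
$X_\bj(p)$ by its empirical coefficient on the $i$th group. This gives an unbiased
estimate $\hat X_\bj$ of $X_\bj(p)$.

\paragraph{Normalizers.}
The monomials represent $e^{\norm p_2^2/2}f_r(p)$, so we must also estimate
$e^{\pm\norm p_2^2/2}$. Let $t_{k,i}$ be the average of $y^2$ on the $i$th of $k$
groups. For a training input and for the query we use, respectively,
\begin{equation}\label{eq:T}
T=\sum_{0\le k\le\sqrt{\bar n}}\frac1{2^kk!}\prod_{i=1}^kt_{k,i},
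\qquad T_0=e^{-t_{1,1}/2}.
\end{equation}
Since $\E[y^2\mid p]=\norm p_2^2+\Var\epsilon$, each of these carries an unknown
factor. The two factors are reciprocal and cancel in the prediction.

\subsection{Algorithm}
The algorithm takes a target accuracy $\rho$. If $\rho>1$ it predicts $0$. Otherwise
it proceeds as follows.
\begin{enumerate}[leftmargin=*]
\item For $1\le r\le r_*=\lfloor\rho^{-1/(2b)}\rfloor$, set $\lambda_r=\rho r^{2b}$ and
$S_r=\{\bj:\pi(\bj)\le\lambda_r^{-1/(4a)}\}$. For the $r$th output coefficient, all
feature vectors are restricted to $S_r$.
\item From each training set $P_t$ take three disjoint parts of size
$\bar n=\lfloor n/3\rfloor$. Compute feature estimates $X'_t,X''_t$ from the first two
parts and a normalizer $T_t$ from the third. Let $Y_{tr}$ be $T_t$ times the $r$th
empirical coefficient on $n$ points of $Q_t$.
\item Starting from $w_{r,0}=0$, compute
\[
w_{r,t}=w_{r,t-1}+\frac1{N\lambda_r}\big(Y_{tr}-\ip{w_{r,t-1}}{X'_t}\big)X''_t,
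\qquad \bar w_r=\frac1N\sum_{t=0}^{N-1}w_{r,t}.
\]
\item From two disjoint parts of $P_0$ of size $\bar n_0=\lfloor n_0/3\rfloor$, compute
features $\hat X_0$ and the normalizer $T_0$. Predict
\[
\hat q_0=T_0\sum_{r\le r_*}\ip{\bar w_r}{\hat X_0}\,\psi_r.
\]
\end{enumerate}

\subsection{Evaluation Computational Complexity}
The number of words of weight at most $s$ is at most
$s^2\sum_{k\ge0}(\sum_{j\ge2}j^{-2})^k\le3s^2$, and each has length at most
$\log_2s$. We always take $\rho\ge1/n_0$. Counting a basis evaluation as one
operation, a prediction therefore costs
\[
O\Big(\big(n_0^{1+1/(4a)}+n_0^{1/(2\min\{a,b\})}\big)\log n_0\Big).
\]
The same bound holds for processing one training instance. When $n_0\asymp n$, this
is $O(n^2\log n)$ for $a,b\ge1/4$ and $O(n^{3/2}\log n)$ for $a,b\ge1/2$.

\section{Theory}
\subsection{Assumptions}
\begin{enumerate}[label=\textbf{A.\arabic*},leftmargin=*]
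\item \emph{Inputs.} $\calI$ is the set of $p$ with
$\sum_\alpha\kappa_\alpha^2\ip p{\varphi_\alpha}^2\le A$ and $\norm p_\infty\le A$.
\item \emph{Mapping.} The map $f$ satisfies \eqref{eq:map} for some $(B_r)$ with
$\sum_r(1+\kappa_r^2)B_r^2\le A$, where $\kappa_r$ is the weight of $\psi_r$. Also
$\norm{f(p)}_\infty\le A$ on $\calI$.
\item \emph{Observations.} $n\le n_i,m_i\le C_0n$ for $1\le i\le N$, and $n_0\ge n$.
\item \emph{Fourth moment.} $\E\epsilon_{ij}^4\le\varsigma_4$.
\end{enumerate}
Up to the naming of constants, A.1--A.3 with $n_0\asymp n$ are the hypotheses of
\eqref{eq:old}. The constants in $\lesssim$ and $\asymp$ depend only on the fixed
parameters of the model. They do not depend on $N,n,n_0,f$ or $\Phi$.

\subsection{Risk Upperbound}
Let $a_*=(\sqrt3-1)/4\approx0.183$ and
\[
\vartheta=\min\Big\{\frac12,\ \frac{4a+1}{6a+3},\ \frac{4a}{4a+1}\Big\}.
\]
The three entries attain the minimum for $a\ge\frac12$, for $a_*\le a\le\frac12$ and
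for $a\le a_*$, respectively. Put $\Lambda=\log(eNn^2)$ if $a=\frac12$ and
$\Lambda=1$ otherwise. Define
\[
\calR=\frac1{n_0}+\frac1N+(Nn)^{-\frac{2b}{2b+1}}
+\Big(\frac{\Lambda}{Nn^2}\Big)^{\vartheta}.
\]

\begin{theorem}\label{thm:upper}
Let $a,b>0$, and let $C_1$ be a sufficiently large constant.
\begin{enumerate}[label=(\roman*)]
\item Under A.1--A.4, the estimator with $\rho=C_1(\calR+e^{-\sqrt n})$ satisfies
\[
\E\norm{q_0-\hat q_0}_2^2\lesssim\calR+e^{-\sqrt n}.
\]
\item Assume only A.1--A.3, with $n_0\asymp n$. Let
$\calR'=\calR+\mathbf 1\{a<\frac14\}(\log n)^4/n$. With $\rho=C_1(\calR'+e^{-\sqrt n})$
and the normalizers of Lemma~\ref{lem:T}(ii), the estimator satisfies
$\E\norm{q_0-\hat q_0}_2^2\lesssim\calR'$.
\end{enumerate}
\end{theorem}

\subsection{Risk Lowerbound}
Let $\mathfrak M=\inf_{\hat q_0}\sup_{f,\Phi}\E\norm{q_0-\hat q_0}_2^2$. The infimum is
over all measurable functions of the training data and $P_0$. The supremum is over
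all $f$ and $\Phi$ allowed by A.1 and A.2.

\begin{theorem}\label{thm:lower}
Assume A.3, the trigonometric basis, and Gaussian errors of fixed positive
variance. For all $a,b>0$,
\[
\mathfrak M\gtrsim\frac1{n_0}+\frac1N+(Nn)^{-\frac{2b}{2b+1}}
+\Big(\frac\Lambda{Nn^2}\Big)^{\min\{\frac12,\frac{4a+1}{6a+3}\}}
+(Nnn_0)^{-\frac{4a}{4a+1}}.
\]
\end{theorem}

\begin{corollary}\label{cor}
In the setting of Theorem~\ref{thm:lower}:
\begin{enumerate}[label=(\roman*)]
\item If $n_0\asymp n$, then for all $a,b>0$ and all $N,n$,
\[
\mathfrak M\asymp\calR\asymp\frac1n+\frac1N+(Nn)^{-\frac{2b}{2b+1}}+(Nn^2)^{-\frac{4a}{4a+1}}.
\]
\item If $a\ge a_*$, $n_0\ge n$ and $n\ge\log^2\min\{N,n_0\}$, then
$\mathfrak M\asymp\calR$.
\end{enumerate}
\end{corollary}

The proofs are in the appendix, where each term is matched by its own
construction. The term $1/n_0$ comes from noise in the query, $1/N$ from inputs too
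rare to occur in training, and $(Nn)^{-2b/(2b+1)}$ from estimating one output
function with all $Nn$ output evaluations. The last term of $\calR$ comes from input
variation too weak to be detected within a single training curve. In
Corollary~\ref{cor}(i) the rate reduces to $1/n+1/N$ whenever $a\ge1/8$ and
$b\ge1/2$.

\section{Conclusion}
We have replaced the risk bound of \cite{oliva15} by the minimax rate, extended it to
queries that are observed more finely than the training data, and attained it with
a one-pass estimator. Our upper and lower bounds need not match in three cases:
$a<a_*$ with $n_0\gg n$; $n<\log^2\min\{N,n_0\}$; and, by a logarithmic factor,
$a<1/4$ without A.4. The extension to $n_0\gg n$ uses A.4. The estimator is tuned
with knowledge of the model parameters, and we have not optimized constants or run
experiments.

\appendix
\section*{Appendix}
\section{Upperbound}
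We write $|\cdot|$ for the Euclidean norm, $\norm\cdot$ and $\norm\cdot_F$ for the
operator and Frobenius norms, and $\preceq$ for the semidefinite order. By A.1 there
is a constant $R$ with $\sum_jj^{2a}p[j]^2\le R$ on $\calI$. By A.2,
$\sum_rr^{2b}B_r^2\lesssim1$.

Theorem~\ref{thm:upper} is trivial if $\rho>1$, so assume $\rho\le1$. Then
$\log(1/\rho)\le\sqrt n$ and $\sqrt n\ge\log C_1$. Every word in use has length
$k\le\sqrt n/(4a\log2)$, which is at most $\bar n$ when $C_1$ is large. The estimator
is therefore well defined. The constants in the lemmas below do not depend on $C_1$.

\subsection{Features and Normalizers}
Let $\Omega(p)=e^{\norm p_2^2/2}$, $F_r=\Omega f_r$ and
$S(\lambda)=\{\bj:\pi(\bj)\le\lambda^{-1/(4a)}\}$.

\begin{lemma}\label{lem:exp}
For $p\in\calI$,
\begin{equation}\label{eq:decay}
\sum_{|\bj|=k}\pi(\bj)^{4a}X_\bj(p)^2\le\frac{R^k}{k!},\qquad\text{and so}\qquad
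|X(p)|^2\le e^R.
\end{equation}
For $0<\lambda\le1$ there is a vector $w$ supported on $S(\lambda)$ with
$|w|^2\le e^RB_r^2$ and $(F_r(p)-\ip w{X(p)})^2\le e^{2R}B_r^2\lambda$ on $\calI$.
\end{lemma}
\begin{proof}
The sum in \eqref{eq:decay} equals $(\sum_jj^{2a}p[j]^2)^k/k!$. Expanding
$e^{\ip gp}$ gives $\Omega(p)K(g,p)=\ip{c(g)}{X(p)}$, where
\[
c_\bj(g)=\frac{e^{-\norm g_2^2/2}}{\sqrt{k!}}\prod_{i=1}^kj_i^a\,g[j_i],
\qquad |c(g)|^2\le e^R.
\]
Let $w$ be the restriction of $\sum_i\theta_{ri}c(g_{ri})$ to $S(\lambda)$. By
\eqref{eq:decay}, $\sum_{\bj\notin S(\lambda)}X_\bj(p)^2\le e^R\lambda$. The claim
follows from Cauchy--Schwarz.
\end{proof}

\begin{lemma}\label{lem:noise}
Let $\rho\le\lambda\le1$ and restrict all features to $S(\lambda)$. There is a
deterministic diagonal matrix $\Gamma$ such that, for all $p\in\calI$, we have
$\Cov(\hat X\mid p)\preceq\Gamma$ for training features and
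$\Cov(\hat X_0\mid p_0=p)\preceq(\bar n/\bar n_0)\Gamma$ for the query. Set
\begin{equation}\label{eq:dtau}
\Sigma=\E\,X(p)X(p)^\top,\qquad H=\Sigma(\Sigma+\lambda)^{-1},\qquad d=\tr H,
\qquad\tau=\tr\Gamma H.
\end{equation}
Let $\Lambda_\rho=\log(e/\rho)$ if $a=\frac12$ and $\Lambda_\rho=1$ otherwise. Then, for
each fixed $\omega\in(\frac1{4a+1},1)$,
\[
\norm\Gamma\lesssim1/n,\qquad d\lesssim\lambda^{-\omega},\qquad
n\tau+n^2\norm\Gamma_F^2\lesssim\Lambda_\rho\,\lambda^{2-1/\vartheta}.
\]
\end{lemma}
\begin{proof}
\emph{Construction of $\Gamma$.} For every $h\in L_2$ we have
$\Var(yh(u)\mid p)\le(A^2+\varsigma)\norm h_2^2$. The vector of empirical coefficients
on one of $k$ groups thus has covariance $C\preceq\delta_kI$, where
$\delta_k=2(A^2+\varsigma)k/\bar n\lesssim n^{-1/2}$. Identify $p$ with its coefficient
vector. By Cauchy--Schwarz, $pp^\top\preceq R\operatorname{diag}(j^{-2a})$. The tensor
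product of the $k$ independent coefficient vectors has covariance
\[
(pp^\top+C)^{\otimes k}-(pp^\top)^{\otimes k}
=\sum_{i=1}^k(pp^\top)^{\otimes(i-1)}\otimes C\otimes(pp^\top+C)^{\otimes(k-i)}.
\]
Features of different lengths are dependent, but
$\Var(\sum_{k\ge1}Z_k)\le\sum_{k\ge1}2^k\Var Z_k$ for any random variables $Z_k$. We may
therefore take the diagonal entries $\Gamma_\emptyset=0$ and
\[
\Gamma_\bj=\frac{2^k\delta_k}{k!}\sum_{i=1}^kj_i^{-2a}
\prod_{i'\ne i}\big(Rj_{i'}^{-4a}+\delta_kj_{i'}^{-2a}\big).
\]
For the query, $\delta_k$ is multiplied by $\bar n/\bar n_0\le1$, which gives the second
covariance bound. The factorial in the denominator yields
\begin{equation}\label{eq:entry}
\Gamma_\bj\lesssim\pi(\bj)^{-2a}/n,
\end{equation}
and in particular $\norm\Gamma\lesssim1/n$.

\emph{Sums of entries.} For $\iota\in\{1,2\}$ let
$h_\iota(t)=\sum_{1\le j\le t}j^{-2a\iota}$ and $\chi=(1-2a\iota)_+$. Then
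$h_\iota(t/x)\lesssim x^{-\chi}h_\iota(t)$ for $x,t\ge1$. Let
$1\le t\le\lambda^{-1/(4a)}$. Apply
$(\sum_{i\le k}x_i)^\iota\le k^{\iota-1}\sum_ix_i^\iota$ to $\Gamma_\bj$, and in the
$i$th term sum over $j_i$ first. This gives
\[
\sum_{|\bj|=k,\ \pi(\bj)\le t}\Gamma_\bj^\iota\lesssim
\Big(\frac{2^kk\delta_k}{k!}\Big)^\iota h_\iota(t)
\Big[\sum_{2\le j\le t}j^{-\chi-2a\iota}(Rj^{-2a}+\delta_k)^\iota\Big]^{k-1}.
\]
Since $\chi+2a\iota\ge1$, the bracket is $\lesssim1+\delta_k\log t$. This is bounded,
because $\delta_k\lesssim n^{-1/2}$ and $\log t\lesssim\sqrt n$. Summing over $k$ with
$\delta_k\lesssim k/n$, we get
\begin{equation}\label{eq:sums}
\sum_{\pi(\bj)\le t}\Gamma_\bj^\iota\lesssim n^{-\iota}h_\iota(t).
\end{equation}
In particular $n^2\norm\Gamma_F^2\lesssim h_2(\lambda^{-1/(4a)})$.

Next, $H_{\bj\bj}\le\min\{1,\Sigma_{\bj\bj}/\lambda\}$. Split the sum defining $\tau$ at
weight $t=\lambda^{-1/(4a+1)}$. Use \eqref{eq:sums} for weights up to $t$, and
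\eqref{eq:decay} with \eqref{eq:entry} for larger weights:
\[
n\tau\lesssim h_1(t)+t^{-6a}/\lambda=h_1(t)+t^{1-2a}\lesssim h_1(t).
\]
Both bounds are $\lesssim\Lambda_\rho\lambda^{2-1/\vartheta}$, because
$1/\vartheta-2=\max\{0,\frac{1-2a}{4a+1},\frac{1-4a}{4a}\}$. At $a=\frac14$ this maximum
is positive and absorbs the logarithm in $h_2$.

\emph{Effective dimension.} By $\min\{1,x\}\le x^\omega$, H\"older's inequality and
\eqref{eq:decay},
\[
d\le\lambda^{-\omega}\sum_\bj\Sigma_{\bj\bj}^\omega
\le\lambda^{-\omega}\sum_{k\ge0}\Big(\frac{R^k}{k!}\Big)^\omega
\Big(\sum_{j\ge2}j^{-\frac{4a\omega}{1-\omega}}\Big)^{k(1-\omega)}
\lesssim\lambda^{-\omega}.
\]
The inner series converges because $\omega>1/(4a+1)$.
\end{proof}

\begin{lemma}\label{lem:T}
Consider (i) the normalizers \eqref{eq:T} in the setting of
Theorem~\ref{thm:upper}(i), or (ii) the normalizers constructed in the proof below in
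the setting of Theorem~\ref{thm:upper}(ii). In both cases there is a number $c_*>0$,
not depending on $p$, such that uniformly on $\calI$
\[
\Big(\frac{\E[T\mid p]}{c_*\Omega(p)}-1\Big)^2\lesssim\rho,\qquad
\Var(T/c_*\mid p)\lesssim\frac1n+\rho,\qquad
\E\big[(c_*\Omega(p_0)T_0-1)^2\mid p_0\big]\lesssim\rho.
\]
\end{lemma}
\begin{proof}
All expectations are conditional on the input function.

(i) Let $t=\norm p_2^2+\Var\epsilon\lesssim1$ and $c_*=e^{\Var(\epsilon)/2}$, so that
$c_*\Omega(p)=e^{t/2}$. Then $\E T$ is the Taylor polynomial of $e^{t/2}$ of degree
$\lfloor\sqrt{\bar n}\rfloor$. Its error is $\lesssim e^{-\sqrt n}\le\rho$.

By A.4 each $t_{k,i}$ has variance at most $Ck/n$, for a constant $C$. The $k$th
product in \eqref{eq:T} thus has variance at most
\[
(t^2+Ck/n)^k-t^{2k}\le Ck^2(t^2+C)^{k-1}/n.
\]
Summing standard deviations with the weights $1/(2^kk!)$ gives $\Var T\lesssim1/n$.
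For the query, $|T_0-e^{-t/2}|\le|t_{1,1}-t|/2$, whose mean square is
$\lesssim1/n_0\le\rho$.

(ii) Here $1/n\lesssim\rho$. We use $T=e^{\hat t/2}$ and $T_0=e^{-\hat t/2}$, where the
same statistic $\hat t$ is computed from $\bar n$ observations of the relevant input.
It suffices to find a number $c'$, not depending on $p$, such that
\begin{equation}\label{eq:that}
\E\big(e^{\pm(\hat t-\norm p_2^2-c')/2}-1\big)^2\lesssim\rho.
\end{equation}
The lemma then holds with $c_*=e^{c'/2}$.

Suppose $a\ge\frac14$. Let $\hat p'[j]$ and $\hat p''[j]$ be empirical coefficients on two
disjoint halves. The statistic $\sum_{j\le n}\hat p'[j]\hat p''[j]$ has variance at most
$2\delta_2A^2+n\delta_2^2\lesssim1/n$. Its bias for $\norm p_2^2$ is at most
$Rn^{-2a}\le Rn^{-1/2}$. Let $\hat t$ be this statistic clipped to $[0,A^2]$. Then
\eqref{eq:that} holds with $c'=0$.

Suppose $a<\frac14$. We read a variance from the empirical characteristic function, a
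device also used in \cite{jin}. Fix $z_0>0$ with $e^{2Az_0}\le\frac32$ and
$\varsigma z_0^2\le1$. The function $\chi_p(z)=\int e^{\mathrm izp(u)}\,du$ satisfies
$|\chi_p(z)-1|\le\frac12$ for complex $|z|\le2z_0$. Hence
$\log\chi_p(z)+\log\chi_p(-z)=G_p(z^2)$, where $G_p$ is analytic and bounded by $2$ on
the disc of radius $4z_0^2$, and
\[
G_p'(0)=\Big(\int p\Big)^2-\norm p_2^2.
\]
For $0\le z\le z_0$ we have $|\E e^{\mathrm iz\epsilon}|\ge\frac12$. Consequently
$|\E e^{\mathrm izy}|\ge\frac14$ and
\[
2\log|\E e^{\mathrm izy}|=G_p(z^2)+2\log|\E e^{\mathrm iz\epsilon}|.
\]

Let $k=\lceil\log n\rceil$. Markov's inequality for polynomials states that
$|Q'(0)|\le2k^2z_0^{-2}\max_{[0,z_0^2]}|Q|$ whenever $\deg Q\le k$. By the Hahn--Banach
and Riesz theorems there is a signed measure $\mathsf m$ on $[0,z_0^2]$, of total
variation at most $2k^2z_0^{-2}$, with $\int Q\,d\mathsf m=Q'(0)$ for all such $Q$. By
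Cauchy's estimates, the degree-$k$ Taylor polynomial of $G_p$ has error at most
$4^{-k}$ on this interval. Therefore $|\int G_p\,d\mathsf m-G_p'(0)|\lesssim k^2/n$.

Let $\bar y$ and $\hat\chi$ be the empirical mean and the empirical characteristic
function of the observed values. Set
\[
\hat t=\min\{\bar y^2,A^2\}-2\int\log\max\{|\hat\chi(\sqrt x)|,\tfrac14\}\,d\mathsf m(x),
\qquad c'=-2\int\log|\E e^{\mathrm i\sqrt x\epsilon}|\,d\mathsf m(x).
\]
Write $\hat t-\norm p_2^2-c'=Z_1+Z_2$ with $Z_1=\min\{\bar y^2,A^2\}-(\int p)^2$. Then
$|Z_1|\le A^2$ and $\E Z_1^2\lesssim1/n$. By Hoeffding's inequality,
$|\hat\chi(z)-\E e^{\mathrm izy}|$ has sub-Gaussian norm $\lesssim n^{-1/2}$ for each real
$z$. The clipped logarithm is $4$-Lipschitz. By the triangle inequality, $Z_2$ has
sub-Gaussian norm $\lesssim k^2/\sqrt n\lesssim1$. The left side of \eqref{eq:that} is
therefore $\lesssim k^4/n\lesssim\rho$.
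\end{proof}

\subsection{One Pass with Noisy Features}
The next lemma is the main step. Its stability condition involves $\Gamma$ only
through $\norm\Gamma$, $\norm\Gamma_F$ and $\tau$. Avoiding $\tr\Gamma$ is what gives the
sharp exponents for rough inputs.

\begin{lemma}\label{lem:sgd}
Let $(p_t,X'_t,X''_t,Y_t)$, $1\le t\le N$, be i.i.d. Given $p_t$, suppose that:
\begin{itemize}
\item $X'_t$, $X''_t$ and $Y_t$ are independent;
\item $X'_t$ and $X''_t$ are finite-dimensional, with mean $X_t=X(p_t)$ and covariance
$\preceq\Gamma$, where $|X_t|^2\le M$;
\item $Y_t$ has mean $\mu_t=\mu(p_t)$, with $\mu$ bounded, and variance at most $v$.
\end{itemize}
For $\lambda>0$ define $\Sigma,H,d,\tau$ by \eqref{eq:dtau}, and set
\begin{gather*}
\eta=\frac1{N\lambda},\qquad\calN=d+\frac\tau\lambda,\qquad
\beta=\eta\Big(\norm\Gamma\calN+\frac{\norm\Gamma_F^2}\lambda\Big),\\
\calA=\min_w\big\{\lambda|w|^2+\E(\mu(p)-\ip w{X(p)})^2\big\}.
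\end{gather*}
Let $w_0=0$, $w_t=w_{t-1}+\eta(Y_t-\ip{w_{t-1}}{X'_t})X''_t$ and
$\bar w=\frac1N\sum_{t<N}w_t$. If $\eta M\le\frac12$ and $\beta\le\frac1{48}$, then
$\calN\le N$ and, for an independent input $p$,
\begin{align}
\E(\mu(p)-\ip{\bar w}{X(p)})^2&\lesssim\calA+v\calN/N,\label{eq:sgd1}\\
\E\,\bar w^\top\Gamma\bar w&\lesssim(\norm\Gamma/\lambda+\beta)\calA+\beta v.\label{eq:sgd2}
\end{align}
The implied constants are absolute.
\end{lemma}
\begin{proof}
Since $\tau\le\norm\Gamma d$ and $d\le M/\lambda$,
\begin{equation}\label{eq:beta}
\eta\tau\Big(1+\frac{\norm\Gamma}\lambda\Big)+\frac{\eta\norm\Gamma_F^2}\lambda\le\beta,
\qquad\frac\calN N\le\eta M+\eta\tau\le1.
\end{equation}
Let $D=I-\eta\Sigma$, so $0\preceq D\preceq I$. For $0<x\le1/\eta$ we have
$\eta\sum_{k<N}(1-\eta x)^k\le\min\{1/x,1/\lambda\}\le2/(x+\lambda)$. Hence
\begin{equation}\label{eq:filter}
\eta\sum_{k<N}D^k\preceq2(\Sigma+\lambda)^{-1},\qquad
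\eta\sum_{k<N}\Sigma D^{2k}\preceq2H,\qquad
\eta\sum_{k<N}\Sigma D^{2k}\preceq I.
\end{equation}

\emph{Step 1: the noiseless iteration.} Let $z_0=0$, $e_t=\mu_t-\ip{z_{t-1}}{X_t}$ and
$z_t=z_{t-1}+\eta e_tX_t$. Let $w$ attain $\calA$, and put $\Delta_t=\mu_t-\ip w{X_t}$.
Then
\[
|z_t-w|^2-|z_{t-1}-w|^2=2\eta e_t(\Delta_t-e_t)+\eta^2e_t^2|X_t|^2
\le2\eta\Delta_t^2-\eta e_t^2.
\]
Summing gives $\E|z_t-w|^2+\eta\sum_{i\le t}\E e_i^2\le2\calA/\lambda$ for $t\le N$.
Consequently
\begin{equation}\label{eq:clean}
\frac1N\sum_{t=1}^N\E e_t^2\le2\calA,\qquad\E|z_t|^2\le6\calA/\lambda.
\end{equation}

\emph{Step 2: second moments of the difference.} Let $x_t=w_t-z_t$. Then
\[
x_t=(I-\eta X_tX_t^\top)x_{t-1}+\eta\zeta_t,\qquad
\zeta_t=(Y_t-\ip{w_{t-1}}{X'_t})X''_t-(\mu_t-\ip{w_{t-1}}{X_t})X_t.
\]
The vector $\zeta_t$ is centered given $p_t$ and the past. Define the finite quantities
\[
G=\max_{t<N}\E\,w_t^\top\Gamma w_t,\quad V=v+G,\quad
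\ell_t=\E(\mu_t-\ip{w_{t-1}}{X_t})^2,\quad W=V+\frac1N\sum_{t=1}^N\ell_t.
\]
Given $p_t$ and the past, the scalar $Y_t-\ip{w_{t-1}}{X'_t}$ is independent of $X''_t$
and has variance at most $v+w_{t-1}^\top\Gamma w_{t-1}$. Also $w_{t-1}$ is independent
of $p_t$. Therefore
\begin{equation}\label{eq:zeta}
\E\zeta_t\zeta_t^\top\preceq V\Sigma+(V+\ell_t)\Gamma.
\end{equation}

Consider the order-preserving linear maps
\[
\calM(U)=\E[(X^\top UX)XX^\top],\qquad
\calT(U)=\E[(I-\eta XX^\top)U(I-\eta XX^\top)].
\]
We have $\calT(I)\preceq I-\eta\Sigma$. For $U\succeq0$ we also have
\[
\calT(U)\preceq DUD+\eta^2\calM(U),\qquad
\calM(U)\preceq M\norm U\Sigma,\qquad\tr\calM(U)\le M\tr\Sigma U.
\]
Let $U_0=0$ and $U_t=\calT(U_{t-1})+\eta^2(V+\ell_t)\Gamma$. Since
$\calT(\eta VI)+\eta^2V\Sigma\preceq\eta VI$, induction with \eqref{eq:zeta} gives
\begin{equation}\label{eq:U}
\E x_tx_t^\top\preceq\eta VI+U_t,\qquad
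\norm{U_t}\le\eta^2NW\norm\Gamma=\eta W\norm\Gamma/\lambda.
\end{equation}
Unrolling the recursion,
\[
U_t\preceq\eta^2\sum_{i=1}^tD^{t-i}\big[(V+\ell_i)\Gamma+\calM(U_{i-1})\big]D^{t-i}.
\]
Put $L=\frac1N\sum_{t<N}\tr\Sigma U_t$. The last two inequalities in \eqref{eq:filter}
give $L\le2\eta\tau W+\eta ML$, so
\begin{equation}\label{eq:L}
L\le4\eta\tau W.
\end{equation}
Now $\ell_t\le2\E e_t^2+2\E x_{t-1}^\top\Sigma x_{t-1}$. By \eqref{eq:clean},
\eqref{eq:U} and \eqref{eq:L}, we get $W\le2V+4\calA+8\beta W$. Hence
\begin{equation}\label{eq:W}
W\le4V+8\calA.
\end{equation}

\emph{Step 3: the bound on $G$.} Write $x_t=Dx_{t-1}+\eta\zeta'_t$, where
$\zeta'_t=\zeta_t+(\Sigma-X_tX_t^\top)x_{t-1}$. The $\zeta'_t$ are martingale
differences, and their two summands are uncorrelated. By \eqref{eq:zeta} and
\eqref{eq:U},
\begin{equation}\label{eq:zeta2}
\E\zeta'_t\zeta_t'^\top\preceq\tfrac32V\Sigma+(V+\ell_t)\Gamma+\calM(U_{t-1}).
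\end{equation}
Here $\calM(U_{t-1})\preceq\frac12W\norm\Gamma\lambda^{-1}\Sigma$. Expand
$x_t=\eta\sum_{i\le t}D^{t-i}\zeta'_i$, and use \eqref{eq:beta}, \eqref{eq:filter} and
$\tr(\Gamma D^k\Gamma D^k)\le\norm\Gamma_F^2$. This gives
\[
\E x_t^\top\Gamma x_t\le2\eta\tau\Big(\frac32V+\frac{W\norm\Gamma}{2\lambda}\Big)
+\frac{\eta W\norm\Gamma_F^2}\lambda\le3\beta W.
\]
Together with \eqref{eq:clean} and \eqref{eq:W}, we obtain
\[
G\le12\norm\Gamma\calA/\lambda+24\beta(v+G)+48\beta\calA.
\]
Since $24\beta\le\frac12$, it follows that
$G\lesssim(\norm\Gamma/\lambda+\beta)\calA+\beta v$. Convexity gives \eqref{eq:sgd2}. By
\eqref{eq:W} we also have $W\lesssim v+\calA+\norm\Gamma\calA/\lambda$.

\emph{Step 4: averaging.} The average of $x_0,\dots,x_{N-1}$ is
$\bar x=\frac1N\sum_{i=1}^{N-1}\big(\eta\sum_{k<N-i}D^k\big)\zeta'_i$. The matrices in
parentheses are functions of $\Sigma$. By \eqref{eq:filter}, \eqref{eq:zeta2} and
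\eqref{eq:L},
\[
\E\bar x^\top\Sigma\bar x
\le\frac4{N^2}\sum_i\tr\big[\Sigma(\Sigma+\lambda)^{-2}\E\zeta'_i\zeta_i'^\top\big]
\le\frac4N\Big(\frac32Vd+\frac{W\tau}\lambda+\frac{ML}\lambda\Big)
\le\frac{12W\calN}N.
\]
This is $\lesssim\calA+v\calN/N$, because $\calN\le N$ and
$\norm\Gamma\calN/(N\lambda)\le\beta$. By convexity and \eqref{eq:clean}, the average
$\bar z$ of $z_0,\dots,z_{N-1}$ satisfies $\E(\mu(p)-\ip{\bar z}{X(p)})^2\le2\calA$. Since
$\bar w=\bar z+\bar x$, this proves \eqref{eq:sgd1}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}
We show that the risk is $\lesssim\rho$ in both parts. In part (ii) this suffices
because $e^{-\sqrt n}\lesssim1/n\lesssim\calR$.

Each $\bar w_r$ is linear in the responses. The prediction is thus unchanged if the
training normalizers are divided by $c_*$ and $T_0$ is multiplied by $c_*$. We may
therefore assume $c_*=1$ in Lemma~\ref{lem:T}.

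\emph{Stability.} Fix $\omega\in(\frac1{4a+1},\frac{a+1}{4a+1})$ with $2b\omega\ne1$. For
$\rho\le\lambda\le1$ put
\[
\bar\beta(\lambda)=\frac{\lambda^{-1-\omega}}{Nn}
+\frac{\Lambda_\rho\lambda^{-1/\vartheta}}{Nn^2}.
\]
By Lemma~\ref{lem:noise}, the quantities in Lemma~\ref{lem:sgd} satisfy
\begin{equation}\label{eq:bb}
\beta\lesssim\bar\beta(\lambda),\qquad\calN/(Nn)\lesssim\lambda\bar\beta(\lambda).
\end{equation}
The choice of $\rho$ gives $\rho\ge C_1/N$ and $\rho^{1/\vartheta}\ge C_1\Lambda/(Nn^2)$. It
also gives $\Lambda_\rho\le\Lambda$. Since $1/\vartheta\ge\frac{6a+3}{4a+1}$, we have
$1+\omega\le(1+1/\vartheta)/2$, and so
\[
\rho^{1+\omega}\ge(\rho\cdot\rho^{1/\vartheta})^{1/2}\ge C_1/(Nn).
\]
Thus $\bar\beta(\lambda)\le\bar\beta(\rho)\le2/C_1$. With $M=e^R$ we also have
$\eta M\le e^R/C_1$. For large $C_1$, Lemma~\ref{lem:sgd} therefore applies with
$\lambda=\lambda_r$ for every $r\le r_*$.

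\emph{One output coefficient.} Given $p_t$, the empirical coefficient of $Q_t$ is
independent of $T_t$. It has mean $f_r(p_t)$ and variance at most $(A^2+\varsigma)/n$.
Since $|f_r|\le B_r\lesssim1$, Lemmas~\ref{lem:exp} and \ref{lem:T} show that the
response $Y_{tr}$ satisfies
\[
\sup_p(\mu(p)-F_r(p))^2\lesssim B_r^2\rho,\qquad
v\lesssim1/n+B_r^2\rho,\qquad\calA\lesssim B_r^2\lambda_r.
\]
Let $\mathcal E_r=B_r^2\lambda_r+\lambda_r\bar\beta(\lambda_r)$. By \eqref{eq:sgd1},
\eqref{eq:bb} and $\calN\le N$,
\[
\E\big(F_r(p_0)-\ip{\bar w_r}{X(p_0)}\big)^2\lesssim\mathcal E_r.
\]
By Lemma~\ref{lem:noise}, \eqref{eq:sgd2}, $n\le n_0$ and $1/n_0\le\lambda_r$,
\[
\E\ip{\bar w_r}{\hat X_0-X(p_0)}^2
\lesssim\frac n{n_0}\Big(\frac{B_r^2}n+B_r^2\lambda_r+\frac{\bar\beta(\lambda_r)}n\Big)
\lesssim\mathcal E_r.
\]
The error in the $r$th predicted coefficient is
\[
T_0\big(\ip{\bar w_r}{\hat X_0}-F_r(p_0)\big)+\big(\Omega(p_0)T_0-1\big)f_r(p_0).
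\]
Given $p_0$, the normalizer $T_0$ is independent of $(\bar w_r,\hat X_0)$, and
$\E[T_0^2\mid p_0]\lesssim1$ by Lemma~\ref{lem:T}. The same lemma bounds the mean square
of the second summand by a constant times $B_r^2\rho$. The mean square of the error
is thus $\lesssim\mathcal E_r$.

\emph{Summation.} We have $\sum_{r\le r_*}B_r^2\lambda_r+\sum_{r>r_*}B_r^2
\le\rho\sum_rr^{2b}B_r^2\lesssim\rho$. For fixed $\gamma>0$,
\[
\sum_{r\le r_*}\lambda_r^{-\gamma}\lesssim\rho^{-\gamma}+\rho^{-1/(2b)},
\]
with an extra factor $\log(e/\rho)$ on the last term when $2b\gamma=1$. Apply this with
$\gamma=\omega$ and with $\gamma=1/\vartheta-1$:
\[
\sum_{r\le r_*}\lambda_r\bar\beta(\lambda_r)\lesssim\rho\bar\beta(\rho)
+\frac{\rho^{-1/(2b)}}{Nn}\Big(1+\frac{\Lambda_\rho\log(e/\rho)}n\Big)\lesssim\rho.
\]
The last step uses $\rho\ge(Nn)^{-2b/(2b+1)}$ and $\log(e/\rho)\le1+\sqrt n$. Parseval's
identity completes the proof. \qed

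\section{Lowerbound}
Here $\psi_1\equiv1$, and $c>0$ is a sufficiently small constant. We write
$\mathsf H^2(\mathbb P,\mathbb Q)=\int(\sqrt{d\mathbb P}-\sqrt{d\mathbb Q})^2$. We use
the following standard facts \cite[Chapter 2]{tsybakov}. The quantity $\mathsf H^2$ is
subadditive over products and is at most the Kullback--Leibler divergence. If
$\mathsf H^2\le\frac14$, then every test between two equally likely hypotheses errs with
probability at least $\frac14$.

\begin{lemma}\label{lem:bump}
For each $x\ge1$ there are $J\asymp x$ orthonormal functions $h_1,\dots,h_J$ on the
input domain, with disjoint supports, such that for all $\theta\in\{\pm1\}^J$ the
function $h_\theta=cJ^{-a-1/2}\sum_j\theta_jh_j$ satisfies
\[
\norm{h_\theta}_\infty\lesssim c,\qquad
\sum_\alpha(1+\kappa_\alpha^2)\ip{h_\theta}{\varphi_\alpha}^2\lesssim c^2.
\]
The same holds on the output domain with $b$ in place of $a$.
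\end{lemma}
\begin{proof}
Divide the $i$th axis into $J_i=\lceil x^{a/\gamma_i}\rceil$ equal intervals. This gives
$J=\prod_iJ_i\asymp x$ cells. In each cell place an $L_2$-normalized, rescaled copy of a
fixed smooth bump supported in the open cube. Then $\norm{h_j}_\infty\lesssim\sqrt J$,
which gives the first bound.

For $h$ in the span of the $h_j$ and $k=\lceil\gamma_i\rceil$, disjointness gives
$\norm{\partial_i^kh}_2\lesssim J_i^k\norm h_2$. Parseval's identity and H\"older's
inequality then give
\[
\sum_\alpha|\alpha_i|^{2\gamma_i}\ip h{\varphi_\alpha}^2
\lesssim J_i^{2\gamma_i}\norm h_2^2\lesssim J^{2a}\norm h_2^2.
\]
Finally, $\norm{h_\theta}_2^2=c^2J^{-2a}$.
\end{proof}

\begin{lemma}\label{lem:sign}
Let $\varepsilon$ be a uniform sign and $Z,Z'$ standard Gaussians, all independent. Let
$\mathbb P_\pm$ be the law of $(\varepsilon s+Z,\ \pm\varepsilon s'+Z')$. Then
$\mathsf H^2(\mathbb P_+,\mathbb P_-)\le8s^2s'^2$.
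\end{lemma}
\begin{proof}
The two laws have the same marginals. Their densities relative to the product of
these marginals are $1\pm\Delta$, where $\Delta(x,y)=\tanh(sx)\tanh(s'y)$. Taking
expectations under that product,
$\mathsf H^2=\E[2-2\sqrt{1-\Delta^2}]\le2\E\Delta^2$. It remains to note that
$\E\tanh^2(s(\varepsilon s+Z))\le\min\{1,s^2(1+s^2)\}\le2s^2$, and likewise for $s'$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
It suffices to prove each term separately.

\paragraph{The terms $1/n_0$ and $1/N$.}
Let $h\equiv c$ and $f^\circ(p)=c(K(h,p)-K(-h,p))\psi_1$. This map is odd, and
$\norm{f^\circ(xh)}_2\asymp|x|$ for $|x|\le1$.

First take $f=f^\circ$ and let $\Phi$ be uniform on $\pm h/\sqrt{n_0}$. The training data
are independent of the sign of the query. The two laws of $P_0$ have divergence
$O(c^2)$, and the two values of $q_0$ are at distance $\asymp n_0^{-1/2}$. Hence
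$\mathfrak M\gtrsim1/n_0$.

Next take $f=\pm f^\circ$ and $\Phi=(1-\frac1{2N})\delta_0+\frac1{2N}\delta_h$. With
probability at least $\frac1{4N}$, all training inputs are $0$ and $p_0=h$. On this event
the observations do not depend on the sign of $f$. Hence $\mathfrak M\gtrsim1/N$.

\paragraph{The term $(Nn)^{-2b/(2b+1)}$.}
Use Lemma~\ref{lem:bump} on the output domain with $J\asymp(Nn)^{1/(2b+1)}$. Take
$\Phi=\delta_0$ and $f_\theta(p)=K(0,p)h_\theta$. This map satisfies A.2 with
$B_r=|\ip{h_\theta}{\psi_r}|$. Sign vectors that differ in one coordinate give data laws
with divergence $O(c^2NnJ^{-2b-1})=O(c^2)$. Assouad's lemma gives
$\mathfrak M\gtrsim J^{-2b}$.

\paragraph{The term $(Nnn_0)^{-4a/(4a+1)}$.}
Use Lemma~\ref{lem:bump} on the input domain with $J\asymp(Nnn_0)^{1/(4a+1)}$. Draw
$\theta$ uniformly. Let $\Phi$ be uniform on $\pm h_\theta$, and let
$f=cK(h_\theta,\cdot)\psi_1$. According to the sign of the input, the output is the
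constant $c$ or the constant $c\exp(-2c^2J^{-2a})$. Neither value depends on $\theta$.

Reveal the signs of all training inputs. The training outputs then carry no further
information. Condition on the sample points, and multiply the observations of each
training input by its sign. In each cell $j$, project the pooled training
observations onto the vector of values of $h_j$, and do the same for the query.
These projections are sufficient for $\theta$ and the sign of the query.

Given that sign, the standardized projections form independent pairs
$(\theta_js_j+Z_j,\ \pm\theta_js'_j+Z'_j)$. The numbers $s_j$ and $s'_j$ depend on the
training and query sample points respectively, so they are independent. They satisfy
\[
\E s_j^2\lesssim c^2NnJ^{-2a-1},\qquad\E s_j'^2\lesssim c^2n_0J^{-2a-1}.
\]
Apply Lemma~\ref{lem:sign}, sum over cells, and average over the sample points. The
data laws under the two query signs have
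$\mathsf H^2\lesssim c^4Nnn_0J^{-4a-1}\lesssim c^4$. The two outputs differ by
$\asymp J^{-2a}$, so $\mathfrak M\gtrsim J^{-4a}$.

\paragraph{The term in $Nn^2$.}
This bound holds even if $p_0$ is revealed. Choose finitely many orthonormal
functions $h_j$ and positive numbers $x_j,g_j$, specified below. Let $\Phi$ be the law of
$p=\sum_j\varepsilon_jx_jh_j$ with independent uniform signs. Put
$g_\theta=\sum_j\theta_jg_jh_j$ and
\[
f_\theta(p)=cK(g_\theta,p)\psi_1
=c'\prod_j\big(\cosh(x_jg_j)+\theta_j\varepsilon_j\sinh(x_jg_j)\big).
\]
The factor $c'=c\exp(-\frac12\sum_j(x_j^2+g_j^2))$ does not depend on $\theta$ or
$\varepsilon$. It is bounded below in all of our choices.

As a function of $\varepsilon$, $f_\theta$ has coefficient $\theta_jc_j$ on
$\varepsilon_j$, where $c_j\ge c'x_jg_j$ does not depend on $\theta$. By projection onto
$\psi_1$ and Jensen's inequality, we may assume that the prediction is a scalar
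function of the training data and the signs $\varepsilon$ of $p_0$. Let $\hat c_j$ be its
coefficient on $\varepsilon_j$. By Bessel's inequality the risk is at least
\begin{equation}\label{eq:bessel}
\sum_j\E(\hat c_j-\theta_jc_j)^2\gtrsim
\sum_jx_j^2g_j^2\,\Pr(\operatorname{sign}\hat c_j\ne\theta_j).
\end{equation}

Fix two sign vectors that differ only at $j$. For one training instance, reveal the
sample points and all signs except $\varepsilon_j$. Subtract the known parts of the
input and the output, which are the same under both hypotheses. The instance then
reduces to a pair $(\varepsilon_js+Z,\ \theta_j\varepsilon_js'+Z')$ with
$\E s^2\lesssim nx_j^2$ and $s'^2\lesssim nx_j^2g_j^2$. By Lemma~\ref{lem:sign}, the two
laws of the full training set satisfy
\[
\mathsf H^2\lesssim Nn^2x_j^4g_j^2.
\]
Suppose the right side is small for every $j$. For uniform $\theta$, each sign in
\eqref{eq:bessel} is then wrong with probability at least $\frac14$. Suppose also that
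$\Phi$ is supported on $\calI$, and that $g_\theta\in\calI$ for at least a fraction
$\frac78$ of the sign vectors. Then for each $j$, with probability at least $\frac18$, the
$j$th sign is wrong and $f_\theta$ satisfies A.2. It follows that
\[
\mathfrak M\gtrsim\sum_jx_j^2g_j^2.
\]
We make three choices.
\begin{itemize}[leftmargin=*]
\item If $a>\frac12$, use the single function $h_1\equiv1$, with $g_1=c$ and
$x_1^2=c(Nn^2)^{-1/2}$. This gives $\mathfrak M\gtrsim(Nn^2)^{-1/2}$.

\item If $a<\frac12$, use Lemma~\ref{lem:bump} with $J\asymp(Nn^2)^{1/(6a+3)}$ and
$x_j=g_j=cJ^{-a-1/2}$. Then $Nn^2x_j^4g_j^2\lesssim c^6$, and
$\mathfrak M\gtrsim J^{-4a-1}$.

\item If $a=\frac12$, we may assume that $Nn^2$ is large, since otherwise the term $1/N$
suffices. Let $\varrho=(\Lambda/(Nn^2))^{1/2}$ and $J=\lfloor\varrho^{-1/3}\rfloor$, so that
$\log J\asymp\Lambda$. For $\sqrt J<j\le J$ take
\[
h_j=\phi_j,\qquad x_j^2=cj\varrho,\qquad g_j^2=\frac c{\Lambda j^2}.
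\]
Then $Nn^2x_j^4g_j^2=c^3$ and $\sum_jx_j^2g_j^2\asymp\varrho$. The inputs lie in $\calI$,
because $\sum_jjx_j^2\le c$ and $\sum_jx_j\le\sqrt c$. Also $\sum_jjg_j^2\lesssim c$.

It remains to bound $\norm{g_\theta}_\infty$. At each point $u$, the value $g_\theta(u)$ is
a Rademacher sum of variance $O(J^{-1/2})$. The Lipschitz constant of $g_\theta$ is
bounded by a polynomial in $J$. Hoeffding's inequality and a union bound over a grid
of polynomial size (the Salem--Zygmund argument) show that
$\norm{g_\theta}_\infty\le A$ for a fraction of sign vectors tending to one. Hence
$\mathfrak M\gtrsim\varrho$. \qed
\end{itemize}

\subsection{Proof of Corollary~\ref{cor}}
In both parts $e^{-\sqrt n}\lesssim1/n_0+1/N$, so Theorem~\ref{thm:upper}(i) gives
$\mathfrak M\lesssim\calR$. If $a\ge a_*$, the first four terms in
Theorem~\ref{thm:lower} add up to $\calR$. If $a<a_*$ and $n_0\asymp n$, the fifth term
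matches the last term of $\calR$. Hence $\mathfrak M\asymp\calR$ in both parts.

The second expression in (i) is immediate for $a\le a_*$. For $a>a_*$, both $\vartheta$
and $4a/(4a+1)$ exceed $\frac13$. The corresponding terms are then both
$\lesssim(Nn^2)^{-1/3}\le1/N+1/n$, so the two expressions have the same order. \qed

\end{document}
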